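# Informational Divergence and Entropy Rate on Rooted Trees for Targets with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable length code is compared with a stationary target source on a finite alphabet. For every hidden Markov target with a finite irreducible state chain, normalized informational divergence at most $\alpha$ is shown to imply that the entropy rates differ by at most $\sqrt{2V\alpha}+C(\alpha+1/L)$. Here $V$ is the varentropy rate, $L$ is the expected codeword length, and $C$ depends only on the target. The bound is optimal up to the value of $C$. A sharp first order result for long codes and small $\alpha$ is obtained for every ergodic target whose string probabilities are submultiplicative up to a constant. If this constant may grow with the string lengths, however slowly, then the entropy rates can stay apart as $\alpha\to0$. Converses for resolution coding and distribution matching with memory follow.

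## I. Introduction

The strings $0,10,11$ are the leaves of a binary rooted tree. A variable length code with these codewords puts one distribution on the leaves. A target source puts another on them, namely the probabilities with which its output begins with $0$, $10$, and $11$. Böcherer and Amjad [1, Prop. 6] compared the two on arbitrary finite trees when the target is a discrete memoryless source (DMS). They showed that normalized informational divergence at most $\alpha$ forces the entropy rates to agree within $O(\alpha^{1/4}\sqrt{\ln(1/\alpha)})$. Targets with memory raise two questions.

1. For which stationary targets does normalized divergence still control the entropy rate?
2. What is the best bound?

We answer the first question, for long codes, by a necessary and sufficient condition. Our main result answers the second, to first order for long codes and small $\alpha$, for all ergodic targets with $\mu(uw)\le K\mu(u)\mu(w)$. It needs no mixing rate, no aperiodicity, and no lower bound on probabilities. For irreducible finite-state hidden Markov targets, we obtain a bound for all lengths and all $\alpha$ with the exact leading term.

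For single letters, Reeb and Wolf [3] give a tight bound in terms of the alphabet size. For a DMS target, Liu et al. [4] determine the least normalized divergence at a given rate, and we claim no novelty in the memoryless case. With memory, the closest results we know concern fixed lengths or stationary processes. Transportation inequalities for contracting Markov chains [5] and certain Gibbs measures [6] can be combined with continuity of entropy [7], but this route does not identify the sharp constant. Related qualitative results appear in [8] and [9, Sec. 4]. Hautecœur [10] proves analyticity of the pressure for irreducible, contracting matrix products, which is the analytic input for long block codes under those hypotheses.

Sec. II introduces codes and targets, and Sec. III collects the chain rules. The bounds are stated in Sec. IV and turned into converses in Sec. V. The two long proofs are in the Appendix.

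## II. Rooted Trees and Targets with Memory

Let $\mathcal Z$ be an alphabet with $m\ge2$ letters. Trees are finite, and each branching node, including the root $\varepsilon$, has $m$ successors. We write $\mathcal B$ for the branching nodes and $\mathcal L$ for the leaves. Nodes are identified with strings, and $\ell(t)$ is the length of $t$.

### A. Probabilities Induced by a Code

A *code* is a tree together with a random leaf $Y\sim P_Y$. It is a *block code* if $\mathcal L=\mathcal Z^N$. Let $Q(t)$ be the probability that $t$ is a prefix of $Y$, and let $P_{Y_t}(z)=Q(tz)/Q(t)$. Terms of probability zero are omitted from all sums.

### B. Probabilities Induced by a Target

A *target* is a stationary process $Z_1,Z_2,\dots$ on $\mathcal Z$. Let $h$ be its entropy rate and put $\mu(t)=\Pr\{Z_1^{\ell(t)}=t\}$. The restriction $\mu^{\mathcal L}$ of $\mu$ to the leaves of a tree is a distribution.

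We call the target *decoupled* if there is a constant $K$ with
$$\mu(uw)\le K\mu(u)\mu(w)\quad\text{for all strings }u,w.\tag{1}$$
This is a form of the upper decoupling used in [9]. It holds for Gibbs measures in Bowen's sense and is preserved by memoryless channels.

The target is *hidden Markov* if $\mu(t)=\pi M_t\mathbf 1$ with $M_t=M_{t_1}\cdots M_{t_{\ell(t)}}$. Here the $M_z$ are finite nonnegative square matrices, and $M=\sum_zM_z$ is stochastic and irreducible with stationary distribution $\pi$. Such a target is ergodic and satisfies (1) with $K=1/\min_i\pi_i$.

## III. Chain Rules and Change of Measure

### A. Notation

Logarithms are natural. For a code we abbreviate
$$H=\mathbb H(P_Y),\qquad D=\mathbb D(P_Y\Vert\mu^{\mathcal L}),\qquad L=\mathbb E[\ell(Y)],$$
and we always assume $D<\infty$. For the target we define
$$x(t)=-\ln\mu(t)-h\ell(t),\qquad X_n=x(Z_1^n),\qquad s_n^2=\mathbb E[X_n^2]=n\,v(n).$$
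The definitions give
$$H-hL=\mathbb E[x(Y)]-D.\tag{2}$$
Under (1) we have $\mathbb H(Z_1^{kn})\ge k(\mathbb H(Z_1^n)-\ln K)$, and therefore
$$0\le\mathbb E[X_n]\le\ln K.\tag{3}$$
In this case $v(n)$ is the varentropy per letter of $Z_1^n$, up to $O(1/n)$. The constants $C$ and those in $O(\cdot)$ depend only on the target and on any indicated subscripts. They may change from line to line.

### B. LANSIT

We use the Leaf-Average Node Sum Interchange Theorem of Rueppel and Massey.

**Proposition 1** (LANSIT, [2, Theo. 1]). *For a real function $f$ on the nodes,*
$$\mathbb E[f(Y)]-f(\varepsilon)=\sum_{t\in\mathcal B}Q(t)\,\mathbb E[f(tY_t)-f(t)].$$

As in [1, Tab. I], this yields $L=\sum_{\mathcal B}Q(t)$ and $D=\sum_{\mathcal B}Q(t)D_t$, where $D_t$ is the divergence of $P_{Y_t}$ from $z\mapsto\mu(tz)/\mu(t)$.

### C. Change of Measure

For distributions $P$ and $P'$, Jensen's inequality gives the Gibbs variational inequality
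$$\mathbb E_P[f]\le\mathbb D(P\Vert P')+\ln\mathbb E_{P'}[e^f].\tag{4}$$
Equality holds if $P$ is proportional to $e^fP'$.

## IV. Divergence and Entropy Rate with Memory

For an integer $N\ge1$ and a real $d\ge0$, the best possible bounds are
$$\Delta_\pm(N,d)=\sup\{\pm(H-hL):\ L\le N,\ D\le d\},$$
where the supremum runs over all codes. Their normalized versions for long codes are
$$\beta_\pm(\alpha)=\lim_{N\to\infty}\sup\{\pm(H/L-h):\ L\ge N,\ D/L\le\alpha\}.$$
Block codes with $P_Y=\mu^{\mathcal L}$ show that $\beta_\pm\ge0$.

### A. An Obstruction

The argument of [1] compares the entropies of code and target node by node. For a DMS, the target has the same entropy at every node. With memory, a code may steer at little cost toward nodes where the entropy of the target is untypical. Any unbounded relaxation of (1) allows this.

**Proposition 2.** *Let $8\le K_1\le K_2\le\cdots$ be unbounded. There is an ergodic binary target with*
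$$\mu(uw)\le K_{\min\{\ell(u),\ell(w)\}}\,\mu(u)\mu(w)$$
*for all nonempty $u,w$, such that $\beta_-(\alpha)=h>0$ for every $\alpha>0$.*

*Proof:* Choose $\frac12\ge q_1>q_2>\cdots\to0$ so that $nq_j>\frac12$ implies $K_n\ge2^{j+3}$. Consider the Markov chain on $\{0,1,2,\dots\}$ that moves from $i\ge1$ to $0$ with probability $q_i$, moves from $0$ to $i$ with probability $2^{-i}q_i$, and otherwise stays. It is irreducible and reversible, with stationary distribution $\pi_i=2^{-i-1}$. The target emits $1$ in state $0$ and emits $0$ elsewhere.

Let $\ell(w)=n$, let $\mu_i(w)$ be the probability that $w$ follows state $i$, and let $j$ be the least index with $nq_j\le\frac12$. For $i\le j$ we have $\mu_i(w)\le\mu(w)/\pi_j$. For $i>j$ we have $\mu_i(w)\le2\mu_j(w)$. To see this, decompose by the first visit to state $0$ and use $q_i\le q_j$ and $(1-q_j)^n\ge\frac12$. Hence $\mu_i(w)\le2^{j+2}\mu(w)\le K_n\mu(w)$ for all $i$. This proves the inequality with $K_{\ell(w)}$, and reversibility proves it with $K_{\ell(u)}$.

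The entropy rate is at least the entropy of a letter given the preceding state, so $h>0$. Finally, $\mu(0^N)\ge\pi_i(1-q_i)^N$ for all $i\ge1$. The block code concentrated on $0^N$ thus has $H=0$ and $D=o(N)$. ∎

### B. Arbitrary Stationary Targets

For $|s|\le\frac12$, let $\rho(s)=\limsup_n\frac1n\ln\mathbb E[e^{sX_n}]$. The condition $\rho(s)=o(s)$ says that the upper and lower Rényi entropy rates are continuous at order one. For block codes, the next statement is standard large deviation duality. Its point is that variable length codes need no further condition.

**Proposition 3.** *Both $\beta_+(\alpha)$ and $\beta_-(\alpha)$ tend to zero as $\alpha\to0$ if and only if $\rho(s)=o(s)$ as $s\to0$.*

*Proof:* Fix $s\ne0$ and $\eta>0$, and let $f(t)=sx(t)-(\rho(s)+\eta)\ell(t)$. The sum $c$ of $\mu(t)e^{f(t)}$ over *all* strings is finite. By (2) and (4), every code satisfies
$$s(H-hL)\le(1-s)D+(\rho(s)+\eta)L+\ln c.$$
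Thus $|s|\beta_{\operatorname{sgn}s}(\alpha)\le(1-s)\alpha+\rho(s)$, which proves sufficiency.

For the block code proportional to $\mu e^{sx}$ on $\mathcal Z^n$, equality in (4) gives
$$s(H-hn)=(1-s)D+\ln\mathbb E[e^{sX_n}].$$
The last term is at least $s\mathbb E[X_n]=o(n)$. Hence $D/n\le3|s|\ln m$ for large $n$, and $0\le\rho(s)\le|s|\,\beta_{\operatorname{sgn}s}(3|s|\ln m)$. This proves necessity. ∎

### C. Decoupled Targets

The following dichotomy is our main result.

**Proposition 4.** *For an ergodic decoupled target, exactly one of the following holds.*

*(i) The function $x$ is bounded on the strings of positive probability, and all codes satisfy $H-hL=-D+O(1)$.*

*(ii) We have $s_n\to\infty$, the function $v$ is slowly varying, and with $n_*=\lfloor N/(1+d)\rfloor$,*
$$\Delta_\pm(N,d)=\Bigl(\sqrt{2d}+o(1)\sqrt{1+d}\Bigr)\sqrt{N\,v(n_*)}.\tag{5}$$
*Here $o(1)\to0$ as $n_*\to\infty$, uniformly in $N$ and $d$. Block codes of length $N$ attain (5).*

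*Proof:* See Appendix A. ∎

Formula (5) covers constant un-normalized divergence $d>0$, small normalized divergence, and every regime in between. In case (ii), set $d=\alpha N$ and let first $N\to\infty$ and then $\alpha\to0$. This gives
$$\beta_\pm(\alpha)=(1+o(1))\sqrt{2\alpha\,v(\lfloor1/\alpha\rfloor)}=\alpha^{1/2+o(1)}.$$
In case (i) we have $\beta_\pm(\alpha)\le\alpha$, so no exponent strictly between $\frac12$ and $1$ occurs. We do not decide whether $v(n)$ converges for every ergodic decoupled target. Formula (5) holds in either event.

### D. Hidden Markov Targets

**Proposition 5.** *For a hidden Markov target, $V=\lim_nv(n)$ exists and is finite, and every code satisfies*
$$\frac DL\le\alpha\ \Rightarrow\ \left|\frac HL-h\right|\le\sqrt{2V\alpha}+C\Bigl(\alpha+\frac1L\Bigr).\tag{6}$$
*Moreover, uniformly in $N\ge1$ and $d\ge0$,*
$$\Delta_\pm(N,d)=\sqrt{2VNd}+O(1+d).\tag{7}$$

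*Proof:* See Appendix B. ∎

Neither remainder in (6) can be dropped in general. A uniform DMS has $V=0$ and $H-hL=-D$. For a target with memory, the block code with $D=0$ has $H-hL\ge\mathbb H(Z_1)-h>0$ at every length. Our proof does not give an explicit value of $C$.

## V. Converses with Memory

Let the target and the input source both be hidden Markov, and let the input have entropy rate $h'>0$. A complete dictionary $\mathcal D$ parses a word $W$ from the beginning of the input, and an encoder maps $W$ to a codeword $Y$. In this section, constants depend on both sources. The law of $W$ has divergence zero from the input source, so (6) gives
$$\mathbb H(P_W)=h'\,\mathbb E[\ell(W)]+O(1).\tag{8}$$
The arguments of [1, Sec. V] now apply.

### A. Deterministic Encoders

**Proposition 6.** *If $Y$ is a function of $W$ and $D/L\le\alpha$, then*
$$\frac{\mathbb E[\ell(W)]}{L}\ge\frac{h-\sqrt{2V\alpha}}{h'}-C\Bigl(\alpha+\frac1L\Bigr).$$

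*Proof:* Insert (6) and (8) into $\mathbb H(P_W)\ge H$. ∎

This is a converse for resolution coding and, at $\alpha=0$, for exact random number generation.

### B. Random Encoders

**Proposition 7.** *If $W$ can be decoded from $Y$ with error probability $P_e$ and $D/L\le\alpha$, then*
$$\frac{\mathbb E[\ell(W)]}{L}\le\frac{h+\sqrt{2V\alpha}}{h'}+C\Bigl(\alpha+\frac1L\Bigr)+\frac{P_e\ln|\mathcal D|}{h'L}.$$

*Proof:* Fano's inequality [16, Theo. 2.10.1] gives $\mathbb H(P_W)\le H+\ln2+P_e\ln|\mathcal D|$. Insert (6) and (8). ∎

This is the corresponding converse for distribution matching.

## Appendix

### A. Proof of Prop. 4

Step 1 is an averaged form of the zero-one laws for mixing coefficients due to Bradley and Berbee, see [12, Sec. 4]. The averaging removes the need for aperiodicity. Slow variation in Step 3 follows Ibragimov's argument [13]. Bounding exponential moments by repeated splitting is in the spirit of Tsirelson [14]. All of these are proved here in the form needed.

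#### Step 0: Bounded variance

Suppose $\bar s=\sup_ns_n<\infty$, and fix $w$ with $\mu(w)>0$. Condition on $w$ occurring at a given position of $Z_1^N$, and write $Z_1^N=uwu'$. The variable
$$R=X_N-x(u)-x(w)-x(u')=\ln\frac{\mu(u)\mu(w)\mu(u')}{\mu(uwu')}$$
is at least $-2\ln K$, and $e^R$ has conditional mean at most one. So the conditional mean of $R$ lies in $[-2\ln K,0]$. By (1), the conditional means of $|x(u)|$ and $|x(u')|$ are at most $K\bar s$. Averaging over the position gives
$$|x(w)|\le|\mathbb E[X_NF_N]|+2K\bar s+2\ln K,$$
where $F_N$ is the relative frequency of $w$ in $Z_1^N$ divided by $\mu(w)$. The mean ergodic theorem gives $\Vert F_N\Vert_2\to1$. Hence $|x(w)|\le(2K+1)\bar s+2\ln K$, and (2) yields case (i).

From now on $s_n$ is unbounded, which excludes case (i).

#### Step 1: Random gaps

Let $*$ denote an unspecified letter, over which $\mu$ is summed. We claim that for every $\epsilon>0$ there is a bounded random integer $g\ge0$ with
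$$\mathbb E[\mu(u*^gw)]\le(1+\epsilon)\mu(u)\mu(w)\quad\text{for all }u,w.\tag{9}$$
Let $\kappa_g\in[1,K]$ be the best constant in place of $1+\epsilon$ for a given law of $g$. Let $\kappa$ be its infimum over all finitely supported laws.

Fix $u$, $w$, and the law of $g$. Let $i,j$ be uniform on $\{0,\dots,q-1\}$, with $g,i,j$ independent. For strings $y,y'$ of positive probability, put
$$S=\frac{\mathbb E[\mu(y*^iu*^gw*^jy')]}{\mu(y)\mu(y')}.$$
In this step, $o(1)$ refers to $q\to\infty$ and is uniform in $y,y'$. We have
$$S\overset{(a)}\le\kappa_g\,\frac{\mathbb E[\mu(y*^iu)]}{\mu(y)}\,\frac{\mathbb E[\mu(w*^jy')]}{\mu(y')}\overset{(b)}=\kappa_g\,\mu(u)\mu(w)+o(1).$$
Inequality (a) is the definition of $\kappa_g$, summed over the unspecified letters. For (b), the two fractions are conditional means of ergodic averages. These averages converge in $L^1$, and by (1) the conditioning increases the $L^1$ error by at most the factor $K$.

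Next condition on $g$ and $i+j$. Then $i$ is uniform on an interval whose length tends to infinity in probability. Averaging over $i$ forms an ergodic average of the pattern $u*^gw$ in the segment between $y$ and $y'$. Using (1) at both ends of this segment, we get
$$S=\mathbb E\left[\mu(u*^gw)\,\frac{\mu(y*^{i+j+c}y')}{\mu(y)\mu(y')}\right]+o(1),\qquad c=g+\ell(u)+\ell(w).$$
The fraction is at most $K$. Given $g$, the laws of $i+j+c$ and $i+j$ differ by $o(1)$ in total variation. So $c$ may be deleted.

By the definition of $\kappa$, we can choose $y,y'$ for each $q$ with $\mathbb E[\mu(y*^{i+j}y')]\ge(\kappa-1/q)\mu(y)\mu(y')$. Letting $q\to\infty$ gives
$$\kappa\,\mathbb E[\mu(u*^gw)]\le\kappa_g\,\mu(u)\mu(w).$$
Since $u,w$ were arbitrary, $\kappa\kappa_g\le\kappa_g$. Thus $\kappa=1$, which proves (9).

#### Step 2: Blocks

Let $g_1,g_2,\dots$ be independent copies of $g$, independent of the target and bounded by $G=G(\epsilon)$. Given lengths $n_1,n_2,\dots$, put $T_0=0$ and $T_j=T_{j-1}+g_j+n_j$. Block $j$ consists of the last $n_j$ letters of $Z_1^{T_j}$. Let $U_j$ be the value of $x$ on this block, and let $\mathcal F_j$ be generated by $g_1,\dots,g_j$ and $Z_1^{T_j}$.

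The variable $U_j$ has the law of $X_{n_j}$. By (9), its conditional law given $\mathcal F_{j-1}$ has a density $f\le1+\epsilon$ with respect to that law. Hence $\mathbb E[(f-1)^2]\le\epsilon$, and for every function $\phi$,
$$\bigl|\mathbb E[\phi(U_j)\mid\mathcal F_{j-1}]-\mathbb E[\phi(X_{n_j})]\bigr|\le\sqrt\epsilon\,\Vert\phi(X_{n_j})\Vert_2.\tag{10}$$

Now place any $k$ disjoint blocks in $Z_1^N$, independently of the letters, leaving $r$ letters uncovered. The remainder is
$$R=X_N-\sum_{j\le k}U_j=\ln\frac{\prod_j\mu(\text{block }j)}{\mu(Z_1^N)}-rh.$$
By (1), $R\ge-k\ln K-r\ln m$. Summing over all strings gives $\mathbb E[e^R]\le m^r$. Therefore
$$\mathbb E[e^{|R|}]\le2K^km^r.\tag{11}$$

#### Step 3: Moments

Take two blocks of lengths $n,n'$, and put $S^2=s_n^2+s_{n'}^2$. By (3) and (10),
$$|\mathbb E[U_1U_2]|\le s_n(\ln K+\sqrt\epsilon\,s_{n'}).$$
By (11), both $U_1+U_2$ and $X_{n+n'}$ are within $C_\epsilon$ of $X_{n+n'+2G}$ in $L^2$. Consequently,
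$$|s_{n+n'}-S|\le\sqrt\epsilon\,S+C_\epsilon.$$
Since $s_n$ is unbounded and $\epsilon$ is arbitrary, this implies
$$s_n\to\infty,\qquad\max_{i\le n}s_i\sim s_n,\qquad s_{kn}^2\sim ks_n^2\quad\text{for fixed }k.\tag{12}$$
Enclose $n$ and $n'$ between consecutive multiples of $\lfloor n/k\rfloor$, and let first $n$ and then $k$ grow. Then (12) gives $v(n')/v(n)\to1$, uniformly for $n'/n$ in compact subsets of $(0,\infty)$. So $v$ is slowly varying.

Consider the Orlicz norm $\Vert X\Vert_\psi=\inf\{a>0:\mathbb E[e^{|X|/a}]\le2\}$, and let $a_n=\Vert X_n\Vert_\psi<\infty$. For $|\lambda|a_n\le\frac12$, Taylor's formula gives
$$\mathbb E[e^{\lambda X_n}]=1+\lambda\mathbb E[X_n]+\tfrac12\lambda^2s_n^2+O(|\lambda|^3a_n^3).\tag{13}$$
Fix $k$, take $\epsilon=1/k$, and use $k$ blocks of length $n=\lfloor N/k\rfloor-G$. Choose
$$1/|\lambda|=k\ln K+\sqrt k\,s_n+2k^{1/3}a_n.$$
By (3), (9), and (13), $\mathbb E[e^{\lambda U_j}\mid\mathcal F_{j-1}]\le1+C/k$ for both signs of $\lambda$. Hence $\Vert\sum_jU_j\Vert_\psi\le C/|\lambda|$, with $C$ independent of $k$. At most $k(G+1)$ letters are uncovered, so (11) yields
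$$a_N\le C(\sqrt k\,s_n+k^{1/3}a_n)+C_k.$$
Divide by $s_N\sim\sqrt k\,s_n$. For a sufficiently large fixed $k$ and all large $N$, we obtain $a_N/s_N\le C+\frac12a_n/s_n$. By induction, $a_n\le Cs_n$ for all large $n$.

For the rest of the proof, fix a small $\delta>0$, take $\epsilon=\delta^6$, and give all blocks the same length $n$. By (3), (10), and (13), for all $n\ge n_0(\delta)$,
$$\ln\mathbb E[e^{\theta U_j/s_n}\mid\mathcal F_{j-1}]=\tfrac12\theta^2+O(\delta^3),\qquad|\theta|\le2\delta.\tag{14}$$

#### Step 4: Upper bound

Consider a code with $L\le N$ and $D\le d$. Regard $Y$ as the leaf with which the sequence $Z_1Z_2\cdots$ begins. Define a second law $P$ as follows: draw $Y\sim P_Y$, continue the sequence by the conditional law of the target, and draw the gaps independently. The divergence of $P$ from the target law is $D$.

The first index $J$ with $T_J\ge\ell(Y)$ is a bounded stopping time, and $\mathbb E_P[J]\le N/n+1$. By (14) and optional stopping,
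$$\exp\Bigl(\pm\frac{\delta}{s_n}\sum_{j\le J}U_j-\bigl(\tfrac12\delta^2+C\delta^3\bigr)J\Bigr)$$
has mean at most one under the target law. Thus (4) gives
$$\Bigl|\mathbb E_P\sum_{j\le J}U_j\Bigr|\le\frac{s_n}\delta\Bigl(d+\bigl(\tfrac12\delta^2+C\delta^3\bigr)\bigl(\tfrac Nn+1\bigr)\Bigr).\tag{15}$$

Write $Z_1^{T_J}=YY'$ and $R=x(YY')-\sum_{j\le J}U_j$. As in Step 2, $R\ge-J(\ln K+G\ln m)$. Given the gaps, $YY'$ ranges over the leaves of a finite tree. On these leaves, $m^{-(g_1+\dots+g_J)}\prod_{j\le J}\mu(\text{block }j)$ is a distribution, since it arises from independent blocks and uniform gap letters. So $e^{R-JG\ln m}$ has mean at most one under the target law. Together with (4), this gives
$$|\mathbb E_P[R]|\le d+C_\delta(N/n+1).\tag{16}$$

Given $Y$ and the gaps, $Y'$ has a fixed length of at most $n+G$, and its law is at most $K\mu$. The conditional mean of $x(YY')-x(Y)-x(Y')$ is minus the divergence of this law from $\mu$, so it lies in $[-\ln K,0]$. By (12), the conditional mean of $|x(Y')|$ is at most $2Ks_n$ for large $n$. Combining these facts with (2), (15), and (16), we find
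$$|H-hL|\le\frac{s_n}\delta\Bigl(d+\bigl(\tfrac12\delta^2+C\delta^3\bigr)\frac Nn\Bigr)+Cs_n+C_\delta\Bigl(1+d+\frac Nn\Bigr).\tag{17}$$

Choose $n=\lfloor\delta^2N/(2(d+\delta))\rfloor$ and write $v_*=v(n_*)$. For large $n_*$ we have $n/n_*\in[\delta^2/3,\delta]$, and so $s_n\sim\delta\sqrt{Nv_*/(2(d+\delta))}$ uniformly. The first term in (17) is then at most $(1+C\delta)\sqrt{2(d+\delta)Nv_*}$, and the second is at most $C\sqrt{\delta Nv_*}$. The third is $O_\delta(1+d)$. It is negligible because
$$\sqrt{(1+d)Nv_*}\ge(1+d)s_{n_*}\quad\text{and}\quad s_{n_*}\to\infty.\tag{18}$$
For large $n_*$, we conclude that $\Delta_\pm(N,d)\le(\sqrt{2d}+C\sqrt\delta\sqrt{1+d})\sqrt{Nv_*}$.

#### Step 5: Lower bound

We show the same estimate from below, with $-C$ in place of $C$. If $d<\delta$, the block code $P_Y=\mu^{\mathcal L}$ suffices by (3) and (18).

Let $d\ge\delta$. Use $k$ blocks of length $n=\lfloor N/k\rfloor-G$, with $k$ chosen below. By (14),
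$$\Phi(\theta):=\ln\mathbb E\exp\Bigl(\frac\theta{s_n}\sum_{j\le k}U_j\Bigr)=k\bigl(\tfrac12\theta^2+O(\delta^3)\bigr),\qquad|\theta|\le2\delta.$$
Since $\Phi$ is convex, difference quotients with step $\delta^{3/2}$ give $\Phi'(\pm\delta)=\pm k\delta(1+O(\sqrt\delta))$.

Tilt the joint law of letters and gaps by $\exp(\theta\sum_jU_j/s_n)$ with $\theta=\pm\delta$. The tilted law $P$ has divergence
$$\theta\Phi'(\theta)-\Phi(\theta)=\tfrac12k\delta^2(1+O(\sqrt\delta)).$$
This is at most $d$ for $k=\lfloor2d(1-C_1\sqrt\delta)/\delta^2\rfloor$ with a suitable constant $C_1$. With this choice, $k\delta^2=2d(1+O(\sqrt\delta))$. For large $n_*$ we again have $n/n_*\in[\delta^2/3,\delta]$, so (14) does apply.

Let $P_Y$ be the law of $Z_1^N$ under $P$. Data processing gives $D\le d$. By (4) and (11), the remainder $X_N-\sum_jU_j$ has mean $O_\delta(1+d)$ under $P$. Now (2) gives, for large $n_*$,
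$$\pm(H-hN)=k\delta s_n(1+O(\sqrt\delta))+O_\delta(1+d)=\sqrt{2dNv_*}\,(1+O(\sqrt\delta))+O_\delta(1+d).$$
The last term is negligible by (18). Since $\delta$ can be arbitrarily small, Steps 4 and 5 prove (5). ∎

### B. Proof of Prop. 5

We solve two Poisson equations for the filter, as in Gordin's martingale method [15], and insert the solutions into the LANSIT. The contraction argument for Hölder functions is modeled on [10], [11]. Measuring distance between output laws rather than state distributions makes their contractivity hypothesis unnecessary.

#### Step 1: Contraction

For a state distribution $p$, put $\mu_p(t)=pM_t\mathbf 1$ and $p\cdot t=pM_t/\mu_p(t)$. On infinite sequences, $\mu_p$ has a density $f_p\le K$ with respect to $\mu$, and $f_p$ is linear in $p$. Define the pseudometric $r(p,q)=\Vert f_p-f_q\Vert_1\le2$. We claim that there are $\eta_n\to0$ with
$$\sum_{t\in\mathcal Z^n}\sqrt{\mu_p(t)\mu_q(t)\,r(p\cdot t,q\cdot t)}\le\eta_n\sqrt{r(p,q)}\quad\text{for all }p,q.\tag{19}$$
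Let $E_n$ be conditional expectation given $Z_1^n$, and put $f=f_p-f_q$. By the Cauchy–Schwarz inequality with weights $\mu(t)$, the square of the left side is at most
$$\Vert f_pE_nf_q-f_qE_nf_p\Vert_1=\Vert(f-E_nf)E_nf_q-(f_q-E_nf_q)E_nf\Vert_1.$$
The densities span a finite-dimensional space of bounded functions. On this space the $L^\infty$ and $L^1$ norms are equivalent, and the martingale convergence $E_nf\to f$ in $L^1$ is uniform on the unit ball. This proves (19).

#### Step 2: Poisson equation

Let $[F]$ be the least constant with $|F(p)-F(q)|\le[F]\sqrt{r(p,q)}$. Call $F$ *regular* if $[F]<\infty$. The oscillation of $F$ satisfies $\operatorname{osc}F\le\sqrt2[F]$. Put $\Pi F(p)=\sum_z\mu_p(z)F(p\cdot z)$. We show that for every regular $F$ there are a constant $c$ and a regular $\phi$ with
$$F-c=\phi-\Pi\phi.\tag{20}$$

Split off the common part $\min\{\mu_p(t),\mu_q(t)\}$ in $\Pi^nF(p)-\Pi^nF(q)$ and apply (19). This gives
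$$[\Pi^nF]\le\operatorname{osc}F+\eta_n[F]\le C[F].\tag{21}$$
Next let $\bar F(p)=\sum_{t\in\mathcal Z^n}\mu_p(t)F(\pi\cdot t)$. From $\mu_p\le\sqrt{K\mu_p\mu}$ and (19) we get $|\Pi^nF-\bar F|\le C\eta_n[F]$. The function $\bar F$ is linear, and $\Pi$ acts on linear functions by the substitution $p\mapsto pM$. With $A=\Pi(I+\Pi)/2$, it follows that
$$A^nF(p)=\bar F\bigl(p\,((I+M)/2)^n\bigr)+O(\eta_n[F]).$$
The argument of $\bar F$ tends to $\pi$ uniformly in $p$, so $\operatorname{osc}A^nF\le o(1)[F]$. By (21),
$$[A^{2n}F]\le C[\Pi^nA^nF]\le C\bigl(\operatorname{osc}A^nF+\eta_n[A^nF]\bigr)\le o(1)[F],$$
uniformly in $F$. Hence $[A^nF]$ decays geometrically. Since $A$ is an averaging operator, $A^nF$ tends to a constant $c$. The function $\Psi=\sum_{n\ge0}(A^nF-c)$ is regular and satisfies $(I-A)\Psi=F-c$. Because $I-A=(I-\Pi)(I+\Pi/2)$, the function $\phi=\Psi+\Pi\Psi/2$ solves (20).

#### Step 3: Two chain rules

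The triangle inequality gives
$$|\mu_p(z)-\mu_q(z)|\le r(p,q),\qquad\mu_p(z)\,r(p\cdot z,q\cdot z)\le2r(p,q).$$
For $j=0,1,2$, the function $a\mapsto a(\ln a)^j$ is $\frac12$-Hölder on $[0,1]$ and vanishes at zero. So $\mu_p(z)(\ln\mu_p(z))^jF(p\cdot z)$ is regular in $p$ whenever $F$ is regular.

Apply (20) to $F(p)=-\sum_z\mu_p(z)\ln\mu_p(z)$, and call the solution $\phi_1$. The constant is $h$, since $\sum_{i<n}\Pi^iF(\pi)=\mathbb H(Z_1^n)$. Thus
$$\xi_p(z)=-\ln\mu_p(z)-h+\phi_1(p\cdot z)-\phi_1(p)$$
has mean zero under $\mu_p$, and its variance $\sigma^2(p)$ is regular. Apply (20) again to get $\sigma^2-V=\phi_2-\Pi\phi_2$ for a constant $V$. Then
$$\zeta_p(z)=\sigma^2(p)-V+\phi_2(p\cdot z)-\phi_2(p)$$
is bounded and has mean zero under $\mu_p$.

Up to a bounded term, $X_n$ is a martingale with increments $\xi$ and second moment $\sum_{i<n}\Pi^i\sigma^2(\pi)=nV+O(1)$. Hence $v(n)\to V$. If $V=0$, then $s_n$ is bounded, and (6) and (7) follow from Prop. 4(i). Assume now that $V>0$.

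Put $p_t=\pi\cdot t$. The LANSIT for $x(t)+\phi_1(p_t)$, together with (2), gives
$$H+D-hL=\sum_{t\in\mathcal B}Q(t)\,\mathbb E[\xi_{p_t}(Y_t)]+O(1).\tag{22}$$
Furthermore,
$$\sum_{t\in\mathcal B}Q(t)\sigma^2(p_t)\overset{(a)}=VL+\sum_{t\in\mathcal B}Q(t)\,\mathbb E[\zeta_{p_t}(Y_t)]+O(1)\overset{(b)}=VL+O(1+\sqrt{LD}).\tag{23}$$
Here (a) is the LANSIT for $\phi_2(p_t)$. For (b), Pinsker's inequality gives $|\mathbb E[\zeta_{p_t}(Y_t)]|\le C\sqrt{D_t}$, and we sum by the Cauchy–Schwarz inequality.

#### Step 4: Matching bounds

The sums $\sum_z\mu_p(z)e^{3|\xi_p(z)|/4}$ are bounded uniformly in $p$. For $|\lambda|\le\frac12$, the function $\Lambda_p(\lambda)=\ln\sum_z\mu_p(z)e^{\lambda\xi_p(z)}$ therefore satisfies
$$\Lambda_p(\lambda)=\tfrac12\lambda^2\sigma^2(p)+O(|\lambda|^3),\qquad\Lambda_p'(\lambda)=\lambda\sigma^2(p)+O(\lambda^2).\tag{24}$$
Apply (4) to $\pm\lambda\xi_{p_t}$ at each node, and use (22)–(24). For $0<\lambda\le\frac12$, we get
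$$|H+D-hL|\le\frac D\lambda+\frac{\lambda VL}2+C\bigl(1+\lambda\sqrt{LD}+\lambda^2L\bigr).$$
If $0<D\le VL/8$, choose $\lambda=\sqrt{2D/(VL)}$. If $D=0$, let $\lambda\to0$. If $D>VL/8$, use $|H-hL|\le L\ln m\le CD$. In all cases,
$$|H-hL|\le\sqrt{2VLD}+C(1+D).$$
This proves (6) and the upper bound in (7).

For the lower bound, take the block code of length $N$ with $P_{Y_t}(z)$ proportional to $\mu_{p_t}(z)e^{\pm\lambda\xi_{p_t}(z)}$. By (24), $D_t=\frac12\lambda^2\sigma^2(p_t)+O(\lambda^3)$, and in particular $D=O(\lambda^2N)$. Then (22)–(24) give
$$D=\tfrac12\lambda^2VN\bigl(1+O(\lambda+1/N)\bigr),\qquad\pm(H-hN)=\lambda VN+O(1+\lambda^2N).$$
Put $\lambda_0=\sqrt{2d/(VN)}$. If $\lambda_0+1/N$ is below a sufficiently small constant, choose $\lambda=\lambda_0(1-C_1(\lambda_0+1/N))$ with a suitable $C_1$. This ensures $D\le d$ and $\pm(H-hN)\ge\sqrt{2VNd}-C(1+d)$. Otherwise $\sqrt{Nd}=O(1+d)$, and $\lambda=0$ suffices. ∎
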